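# A short proof of Notay's eigenvalue bounds for two-level methods with approximate inverses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-level preconditioners obtained from the block factorization of a symmetric nonnegative definite matrix by approximating both the invertible pivot block and the Schur complement. Notay bounded such a preconditioner relative to the system matrix by the roots of two quadratic polynomials. He assumed that both approximations satisfy given spectral bounds, that the pivot block is approximated from below, and that the error in its inverse is controlled by the Schur complement. We give a short proof of this theorem, with the same assumptions and the same constants. One inner product attached to an eigenvector is evaluated in two ways, and a single application of the Cauchy–Schwarz inequality then yields both bounds. An example of order two shows that neither bound can be improved.

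**Keywords:** preconditioning, two-level methods, block factorization, eigenvalue bounds.

**AMS classification:** 65F08, 65F10, 15A42.

## 1 Introduction

Many algebraic multilevel solvers for a symmetric positive definite system $A\mathbf u=\mathbf b$ start from a splitting of the unknowns into a fine and a coarse block, and from the associated factorization

$$
A=\begin{pmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{pmatrix}
=\begin{pmatrix}A_{11}&\\ A_{21}&S_A\end{pmatrix}
\begin{pmatrix}I&A_{11}^{-1}A_{12}\\ &I\end{pmatrix},
\qquad S_A=A_{22}-A_{21}A_{11}^{-1}A_{12}. \tag{1.1}
$$

Substituting cheaper matrices $P$ and $S$ for $A_{11}$ and $S_A$ gives the two-level preconditioner

$$
B=\begin{pmatrix}P&\\ A_{21}&S\end{pmatrix}
\begin{pmatrix}I&P^{-1}A_{12}\\ &I\end{pmatrix}. \tag{1.2}
$$

Its analysis amounts to finding constants $\gamma$ and $\alpha$ such that

$$
\gamma A\preceq B\preceq \alpha A, \tag{1.3}
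$$

where $X\preceq Y$ means that $Y-X$ is nonnegative definite. When $\gamma>0$, the spectral condition number of $B^{-1}A$ is then at most $\alpha/\gamma$.

The classical estimates rest on the strengthened Cauchy–Schwarz constant of a hierarchical finite element basis [1, 2, 5]. Notay [7] showed that, in the usual nodal basis, good spectral approximations of $A_{11}$ and $S_A$ are not enough. He identified an additional condition on $P^{-1}$ under which, for $P\preceq A_{11}$, (1.3) holds with $\gamma$ and $\alpha$ given as roots of explicit quadratics [7, Theorem 3.1]. This covers in particular modified incomplete factorizations of $A_{11}$ when $A$ is a diagonally dominant M-matrix. Related analyses appear in [8, 9].

The proof in [7] treats $B-\gamma A$ and $\alpha A-B$ separately. Their Schur complements involve the further inverses $(P-\gamma A_{11})^{-1}$ and $(\alpha A_{11}-P)^{-1}$. The assumptions are inserted with weights derived from the equations for $\gamma$ and $\alpha$. This leaves two rational functions of $P^{-1/2}A_{11}P^{-1/2}$, whose signs are found by factoring them.

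The aim of this note is to prove the whole theorem without these computations. For an eigenvector of $B\mathbf v=\lambda A\mathbf v$, we compare the block eliminations (1.1) and (1.2), and obtain two expressions for the same number. Multiplying them and applying the ordinary Cauchy–Schwarz inequality gives a quadratic inequality for $\lambda$. One argument serves both ends of the spectrum. It uses no matrix square roots or matrix functions, and inverts only $A_{11}$ and $P$. The quadratics come out of the calculation and need not be known beforehand.

Testing each block row of an eigenvalue equation against the matching block of the eigenvector is an established technique. It is used by Rusten and Winther [10] for saddle point matrices, and it underlies the quadratic numerical range of Langer and Tretter [6]; see [3, 4] for recent bounds of a related kind. What we add is a choice of unknowns, namely the first block of $A\mathbf v$ and the second block of $\mathbf v$, for which this technique gives exactly Notay's constants.

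We know of no earlier proof of the full theorem by a method other than that of [7]. Our comparison and theorem numbering refer to the report version of that paper; we have not compared our proof with the full texts of [8, 9].

Section 2 contains the theorem and its proof. Section 3 gives an example in which the bounds are attained.

## 2 Eigenvalue bounds

We state Theorem 3.1 of [7] in terms of the ordering $\preceq$. All matrices are real, and vectors are partitioned in the same way as $A$.

**Theorem 2.1 (Notay).** *Let the matrices $A$ and $B$ in (1.1) and (1.2) be symmetric and nonnegative definite, with $A_{11}$ and $P$ invertible. Suppose that, for some $0<\beta<1$, $\;0\le\eta\le1\le\zeta$ and $\xi<1$,*

$$
\beta A_{11}\preceq P\preceq A_{11}, \tag{2.1}
$$

$$
\eta S_A\preceq S\preceq \zeta S_A, \tag{2.2}
$$

$$
A_{21}P^{-1}A_{12}\preceq(1-\xi)A_{22}+\xi A_{21}A_{11}^{-1}A_{12}. \tag{2.3}
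$$

*Put*

$$
q_a(x)=x^2-(a+1-\xi+\beta\xi)\,x+a\beta ,
$$

*and let $\gamma$ be the smallest root of $q_\eta$ and $\alpha$ the largest root of $q_\zeta$. Then*

$$
\gamma A\preceq B\preceq\alpha A. \tag{2.4}
$$

*These roots satisfy*

$$
\gamma\ge\frac{\eta\beta}{\eta+1-\xi(1-\beta)},\qquad
\alpha\le\zeta\left(1+\frac{(1-\beta)(1-\xi)}{\zeta-\beta}\right), \tag{2.5}
$$

*as well as*

$$
\gamma\ge\begin{cases}\eta\beta&\text{if }\xi\ge\eta,\\[2pt]
\eta\left(\beta-\sqrt{(1-\beta)(1-\xi)}\right)&\text{if }0\le\xi\le\eta.\end{cases} \tag{2.6}
$$

**Proof.** Let $D=P^{-1}-A_{11}^{-1}$ be the error in the approximate inverse. The matrices $A_{11}$ and $P$ are positive definite, and inversion reverses the ordering of such matrices. Hence (2.1) gives $\beta P^{-1}\preceq A_{11}^{-1}\preceq P^{-1}$. This and (2.3) can be written

$$
0\preceq D\preceq(1-\beta)P^{-1},\qquad A_{21}DA_{12}\preceq(1-\xi)S_A. \tag{2.7}
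$$

With $c=(1-\beta)(1-\xi)>0$, we have

$$
q_a(x)=(x-\beta)(x-a)-cx .
$$

For $a\ge0$, this shows that $q_a(0)\ge0$, $q_a(\beta)<0$ and $q_a(a)\le0$. The roots are therefore real, with $0\le\gamma\le\min(\beta,\eta)$ and $\alpha\ge\zeta\ge1$.

To prove (2.4), we may assume that $S_A$, and hence $A$, is positive definite. Indeed, adding $\varepsilon I$ with $\varepsilon>0$ to both $A_{22}$ and $S$ preserves the assumptions, because $\eta\le1\le\zeta$ and $\xi<1$, and we can then let $\varepsilon\to0$. It thus suffices to show that every eigenvalue of $B\mathbf v=\lambda A\mathbf v$ lies in $[\gamma,\alpha]$. These eigenvalues are real and nonnegative.

Let $\mathbf v\ne0$ be a real eigenvector and put $\mathbf f=A\mathbf v$, so that $B\mathbf v=\lambda\mathbf f$. By (1.1) and (1.2), these two systems read

$$
\begin{aligned}
\mathbf v_1+A_{11}^{-1}A_{12}\mathbf v_2&=A_{11}^{-1}\mathbf f_1, &\qquad S_A\mathbf v_2&=\mathbf f_2-A_{21}A_{11}^{-1}\mathbf f_1,\\
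\mathbf v_1+P^{-1}A_{12}\mathbf v_2&=\lambda P^{-1}\mathbf f_1, &\qquad S\mathbf v_2&=\lambda\,(\mathbf f_2-A_{21}P^{-1}\mathbf f_1).
\end{aligned}
$$

By the first equation, $\mathbf f_1$ and $\mathbf v_2$ are not both zero. Eliminating $\mathbf v_1$ from the left pair and $\mathbf f_2$ from the right pair, we get

$$
DA_{12}\mathbf v_2=(\lambda P^{-1}-A_{11}^{-1})\,\mathbf f_1,\qquad
\lambda A_{21}D\,\mathbf f_1=(\lambda S_A-S)\,\mathbf v_2 .
$$

The number $\tau=\mathbf f_1^tDA_{12}\mathbf v_2$ therefore satisfies

$$
\tau=\mathbf f_1^t(\lambda P^{-1}-A_{11}^{-1})\,\mathbf f_1,\qquad
\lambda\tau=\mathbf v_2^t(\lambda S_A-S)\,\mathbf v_2. \tag{2.8}
$$

Put $\delta=\mathbf f_1^tD\,\mathbf f_1$ and $\sigma=\mathbf v_2^tS_A\mathbf v_2$. The Cauchy–Schwarz inequality for the nonnegative definite matrix $D$, followed by (2.7), gives

$$
\tau^2\le\delta\;\mathbf v_2^tA_{21}DA_{12}\mathbf v_2\le(1-\xi)\,\delta\sigma. \tag{2.9}
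$$

Suppose now that $\lambda>\alpha$ or $\lambda<\gamma$. The two matrices in (2.8) are positive definite in the first case and negative definite in the second. Hence $\tau\ne0$, and $\delta,\sigma>0$ by (2.9). The first identity in (2.8) says that $\tau=\delta+(\lambda-1)\,\mathbf f_1^tP^{-1}\mathbf f_1$, where $(1-\beta)\,\mathbf f_1^tP^{-1}\mathbf f_1\ge\delta$ by (2.7). Using (2.2) in the second identity, we obtain

$$
\begin{aligned}
(1-\beta)\tau&\ge(\lambda-\beta)\delta>0, &\qquad \lambda\tau&\ge(\lambda-\zeta)\sigma>0 &\qquad&\text{if }\lambda>\alpha,\\
(1-\beta)\tau&\le(\lambda-\beta)\delta<0, &\qquad \lambda\tau&\le(\lambda-\eta)\sigma<0 &\qquad&\text{if }\lambda<\gamma.
\end{aligned}
$$

Multiply the two inequalities of the relevant line and apply (2.9). With $a=\zeta$ in the first case and $a=\eta$ in the second, the result is

$$
(\lambda-\beta)(\lambda-a)\,\delta\sigma\;\le\;(1-\beta)\lambda\tau^2\;\le\;c\lambda\,\delta\sigma. \tag{2.10}
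$$

Thus $q_a(\lambda)\le0$, which is impossible because $\lambda$ lies outside the closed interval between the roots of $q_a$. This proves (2.4).

The remaining estimates concern only the roots. Let $\gamma'>\beta$ be the other root of $q_\eta$, so that $\gamma=\eta\beta/\gamma'$. Then (2.5) follows from

$$
\gamma'\le\gamma+\gamma'=\eta+1-\xi(1-\beta),\qquad
\alpha-\zeta=\frac{c\,\alpha}{\alpha-\beta}\le\frac{c\,\zeta}{\zeta-\beta}.
$$

For (2.6), note that $q_\eta(1)=(1-\beta)(\xi-\eta)$. If $\xi\ge\eta$, this gives $\gamma'\le1$, so $\gamma\ge\eta\beta$. If $\xi\le\eta$, it gives $\gamma'\ge1$, so

$$
(\gamma'-1)^2\le(\gamma'-\beta)(\gamma'-\eta)=c\gamma'\le c\gamma'^{\,2}.
$$

Hence $1/\gamma'\ge1-\sqrt c$, and $\gamma\ge\eta\beta(1-\sqrt c)\ge\eta(\beta-\sqrt c)$. ∎

The location of the roots and the short derivation of (2.5) are essentially as in [7]. The last step gives slightly more than (2.6): the bound $\gamma\ge\eta\beta(1-\sqrt c)$ holds for every $\xi\le\eta$ allowed in the theorem, including negative values.

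## 3 A model example

In this section we check that the argument loses nothing. Take any $\beta,\eta,\zeta,\xi$ in the ranges of Theorem 2.1 and any $a\in[\eta,\zeta]$, and let

$$
A=\begin{pmatrix}1&b\\ b&1+b^2\end{pmatrix},\qquad P=\beta,\qquad S=a,\qquad b^2=\frac{\beta(1-\xi)}{1-\beta}.
$$

Here $S_A=1$ and $A_{21}DA_{12}=1-\xi$, so all the assumptions hold. Moreover,

$$
\begin{aligned}
\det(xA-B)&=(x-\beta)\left(x-a+b^2(x-\beta^{-1})\right)-b^2(x-1)^2\\
&=(x-\beta)(x-a)-\frac{b^2(1-\beta)^2}{\beta}\,x\;=\;q_a(x).
\end{aligned}
$$

Thus $\gamma$ is an eigenvalue of $A^{-1}B$ when $a=\eta$, and $\alpha$ is one when $a=\zeta$. Neither constant in (2.4) can therefore be improved as a function of $\beta,\eta,\zeta$ and $\xi$.
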